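# SHORT PROOFS FOR LINEAR-QUADRATIC CONTROL PROBLEMS WITH REGULARIZED STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer, Rösch and Tröltzsch regularized the state constraint $Gu\ge y_c$ of a strongly convex linear-quadratic control problem by $Gu+\varepsilon u\ge y_c$. We give short, self-contained proofs of their three theorems. If $G$ preserves non-negativity, the regularized problem with the control constraint $u\ge0$ has Lagrange multipliers in $L^2$. We obtain them by minimizing the residual of the optimality system. If the original problem with $u\ge 0$ is feasible, the regularized controls converge strongly to its solution. The same holds without the control constraint, provided that the solution is bounded from below and a Slater-type direction exists. Both convergence results follow from one Cauchy argument. No operator is assumed to be compact.

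**Key words.** Optimal control, pointwise state constraints, Lavrentiev regularization, regular Lagrange multipliers, non-negative least squares.

**AMS subject classifications.** 49K20, 49N10, 90C46

## 1. Introduction

This note is concerned with the regularization of a state constraint $y\ge y_c$ by $y+\varepsilon u\ge y_c$, proposed by Meyer, Rösch and Tröltzsch [7]. Multipliers for the first constraint are in general only measures, see Casas [2]. For a class of linear-quadratic problems, [7] shows that the second constraint admits multipliers in $L^2$ if the control-to-state map preserves non-negativity (Theorem 4.1 there). It also shows that the optimal controls converge strongly as $\varepsilon\downarrow0$, either under the control constraint $u\ge0$ (Theorem 5.3) or under a boundedness and a Slater-type assumption (Theorem 6.2). We prove all three results without additional hypotheses.

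The multiplier proof in [7] follows Tröltzsch [12]. It excludes a duality gap by a separation theorem, computes the dual functional by inverting the Hessian of the objective, and then solves the dual problem. Rösch and Tröltzsch [10] use linear programming duality for related semilinear problems. One can also verify the regularity condition of Zowe and Kurcyusz [13] and quote their multiplier rule, or take a subgradient of the optimal value function as in Rockafellar [9]. This moves the separation argument into the quoted theorem. Penalty and augmented Lagrangian proofs avoid separation, see Haeser and dos Santos [5] and, for Hilbert spaces, Tan [11]. They need a sequence of auxiliary problems and a passage to the limit.

Our proof uses one auxiliary problem, whose minimizer is already the pair of multipliers. Its optimality conditions produce a feasible control and show that four non-negative numbers add up to zero. The only result we quote is the existence of minimizers of coercive convex functions, with the associated variational inequality. This is needed anyway to obtain the optimal control.

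Several ideas come from earlier work. Using a least-squares residual as a feasible direction is the idea of Dax's proof of Farkas' lemma [3]. We add the complementarity terms to the residual, so that neither active sets nor tangent cones occur. The resulting functional is the negative dual functional of the familiar quadratic subproblem at the solution, called the surrogate model in [11]. Its coercivity comes from the same positivity observation as in [7].

For the limit $\varepsilon\downarrow 0$, the proofs in [7] extract weakly convergent subsequences, identify their limit, and then pass to strong convergence. Mosco's general theory [8] also rests on weak limits. We use instead the classical Cauchy argument for projections onto nested convex sets, cf. Bauschke and Combettes [1]. It applies directly when $u\ge0$, and after an enlargement of the feasible sets otherwise. We do not derive rates of convergence. For these, under further assumptions, see Lorenz and Rösch [6].

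## 2. An elliptic example

Let $\Omega$ be a bounded Lipschitz domain, $\kappa>0$, $y_d,y_c\in L^2(\Omega)$, and $0\le c\in L^\infty(\Omega)$ with $c\not\equiv0$. The model problem of [7] is to minimize $\frac12\|y-y_d\|^2+\frac\kappa2\|u\|^2$, with $L^2(\Omega)$-norms, subject to

$$
-\Delta y+cy=u\ \text{ in }\Omega,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega,\qquad y+\varepsilon u\ge y_c,\qquad u\ge0 .
$$

The solution operator $G:u\mapsto y$ is bounded and self-adjoint in $L^2(\Omega)$. It preserves non-negativity by the weak maximum principle.

If $g$ is the gradient of the reduced objective at the solution, multipliers $\mu,\lambda\ge0$ have to satisfy

$$
g=\varepsilon\mu+G^*\mu+\lambda .
$$

The three terms on the right are non-negative and cannot cancel. For $\varepsilon>0$, an approximate solution of this equation is therefore bounded in terms of $g$ and the error. This is why the error attains its minimum. In Section 4 we show that the minimum is zero, even when the complementarity conditions are included.

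## 3. The general class of problems

Let $D\subset\mathbb R^N$ be bounded and measurable, and let $H$ be a real Hilbert space. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. Inequalities between functions hold almost everywhere, and $z^+=\max(z,0)$.

Fix bounded linear operators $S:L^2(D)\to H$ and $G:L^2(D)\to L^2(D)$, functions $a,y_c\in L^2(D)$, and $\kappa>0$. Put

$$
f(u)=\tfrac12\|Su\|_H^2+\tfrac\kappa2\|u\|^2+(a,u),\qquad f'(u)=S^*Su+\kappa u+a .
$$

For $\varepsilon\ge0$ we consider

$$
(P_\varepsilon)\qquad \text{minimize } f(u)\quad\text{subject to}\quad Gu+\varepsilon u\ge y_c,\quad u\ge0,
$$

and write $(P)$ for $(P_0)$. This is the setting of [7], except that $S$ and $G$ need not be compact. Section 2 corresponds to $S=G$ and $a=-S^*y_d$.

We use the following textbook fact [4, Chapter II].

**(M)** *Let $K$ be a non-empty closed convex subset of a real Hilbert space $X$. Let $F:X\to\mathbb R$ be convex and continuously differentiable, with bounded sublevel sets in $K$. Then $F$ has a minimizer $v$ on $K$, and every minimizer satisfies*

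$$
(F'(v),w-v)_X\ge0\qquad\text{for all } w\in K. \tag{3.1}
$$

If $K$ is the cone of non-negative elements of $L^2(D)^2$, we may insert $w=v+h$ with $h\ge0$, and also $w=0$. This gives

$$
F'(v)\ge0,\qquad (F'(v),v)_X=0. \tag{3.2}
$$

By (M), $f$ has a minimizer $v$ on every non-empty closed convex set $K\subset L^2(D)$. Expanding $f$ at $v$ and using (3.1), we obtain

$$
\tfrac\kappa2\|w-v\|^2\le f(w)-f(v)\qquad\text{for all } w\in K. \tag{3.3}
$$

In particular, this minimizer is unique.

## 4. Regular Lagrange multipliers

Fix $\varepsilon>0$ and set $A=\varepsilon I+G$. The following definition is that of [7], written out.

**Definition.** *Non-negative functions $\mu,\lambda\in L^2(D)$ are regular Lagrange multipliers for a solution $u$ of $(P_\varepsilon)$ if*

$$
f'(u)=A^*\mu+\lambda,\qquad (Au-y_c,\mu)=0,\qquad (u,\lambda)=0 .
$$

**Theorem 4.1.** *Let $\varepsilon>0$, and assume that $Gv\ge0$ whenever $v\ge0$. Then $(P_\varepsilon)$ has a unique solution, and this solution has regular Lagrange multipliers.*

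*Proof.* The control $y_c^+/\varepsilon$ is feasible, so there is a unique solution $u$. Put $g=f'(u)$ and $s=Au-y_c\ge0$. We minimize

$$
R(\mu,\lambda)=\tfrac12\|A^*\mu+\lambda-g\|^2+(s,\mu)+(u,\lambda)
$$

over all $\mu,\lambda\ge0$ in $L^2(D)$.

For such a pair, $G^*\mu\ge0$, because $(G^*\mu,v)=(\mu,Gv)\ge0$ for all $v\ge0$. Hence $0\le\varepsilon\mu+\lambda\le A^*\mu+\lambda$, and

$$
\max\{\varepsilon\|\mu\|,\|\lambda\|\}\le\|A^*\mu+\lambda\|\le\|g\|+\sqrt{2R(\mu,\lambda)} .
$$

By (M), there is a minimizer $(\mu,\lambda)$. Let $r=A^*\mu+\lambda-g$. The partial gradients of $R$ at the minimizer are

$$
\nabla_\mu R=Ar+s=A(u+r)-y_c,\qquad \nabla_\lambda R=u+r .
$$

Both are non-negative by (3.2). This says exactly that $u+r$ is feasible for $(P_\varepsilon)$. The variational inequality (3.1) for $f$ at $u$ therefore gives $(g,r)\ge0$. The equation in (3.2), together with $A^*\mu+\lambda=r+g$, gives

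$$
0=(Ar+s,\mu)+(u+r,\lambda)=\|r\|^2+(g,r)+(s,\mu)+(u,\lambda).
$$

All four terms on the right are non-negative, so they vanish. Thus $r=0$ and $(s,\mu)=(u,\lambda)=0$, as required. ∎

**Remark 4.2.** The last sentence of the corresponding proof in the preprint [7] also asserts that the multipliers are unique. This is not part of the theorem there, and it fails in general. In Section 2, take $c\equiv1$, $y_d\equiv-1$ and $y_c\equiv0$. Then $G1=1$ and $a\equiv1$, the solution is $u=0$, and $g\equiv1$. Any constants $\mu,\lambda\ge0$ with $(1+\varepsilon)\mu+\lambda=1$ are multipliers. Such non-uniqueness is a known effect of overlapping active sets, cf. [6, Section 1].

## 5. Convergence of the regularized controls

The following lemma is the nested-set argument mentioned in the introduction. It does not involve $G$.

**Lemma 5.1.** *Let $K_t\subset L^2(D)$, $t\ge0$, be non-empty closed convex sets with $K_s\subset K_t$ for $s\le t$ and $\bigcap_{t>0}K_t=K_0$. Let $v_t$ minimize $f$ on $K_t$. Then $v_t\to v_0$ strongly as $t\downarrow0$.*

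*Proof.* For $0\le s\le t$ we have $v_s\in K_t$, so (3.3) yields

$$
\tfrac\kappa2\|v_s-v_t\|^2\le f(v_s)-f(v_t).
$$

As $t\downarrow0$, the values $f(v_t)$ thus increase and stay below $f(v_0)$. Hence they converge, and the same inequality shows that $(v_t)$ is Cauchy. Its limit $v$ lies in every closed set $K_t$ with $t>0$, hence in $K_0$. Since $f(v)\le f(v_0)$ by continuity, $v=v_0$. ∎

**Theorem 5.2.** *Assume that $(P)$ is feasible, and let $\bar u$ be its solution. Then $(P_\varepsilon)$ has a unique solution $u_\varepsilon$ for every $\varepsilon>0$, and $u_\varepsilon\to\bar u$ strongly in $L^2(D)$ as $\varepsilon\downarrow0$.*

*Proof.* Let $K_\varepsilon$ be the feasible set of $(P_\varepsilon)$, which is closed and convex. These sets increase with $\varepsilon$, since their elements are non-negative. Letting $\varepsilon\downarrow0$ in $Gu+\varepsilon u\ge y_c$ shows that $\bigcap_{\varepsilon>0}K_\varepsilon=K_0\ne\emptyset$. Lemma 5.1 applies. ∎

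This proves Theorem 5.3 of [7]. The states $Su_\varepsilon$ and $Gu_\varepsilon$ converge as well, by continuity.

## 6. The problem without control constraints

Finally, for $\varepsilon\ge0$, we consider

$$
(Q_\varepsilon)\qquad \text{minimize } f(u)\quad\text{subject to}\quad Gu+\varepsilon u\ge y_c ,
$$

and write $(Q)$ for $(Q_0)$. The feasible sets need no longer be nested, so we enclose the solutions in sets that are. The comparison control $w_\varepsilon$ below is that of [7, Lemma 6.1], with its parameter tied to $\varepsilon$.

**Theorem 6.1.** *Assume that $(Q)$ is feasible and that its solution satisfies $\bar u\ge-m$ for a constant $m\ge0$. Assume also that there are $\hat u\in L^2(D)$ and $\tau>0$ with $\hat u\ge0$ and $G\hat u\ge\tau$. Then $(Q_\varepsilon)$ has a unique solution $u_\varepsilon$ for every $\varepsilon>0$, and $u_\varepsilon\to\bar u$ strongly in $L^2(D)$ as $\varepsilon\downarrow0$.*

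*Proof.* The control $w_\varepsilon=\bar u+(\varepsilon m/\tau)\hat u$ is feasible for $(Q_\varepsilon)$, since $Gw_\varepsilon\ge y_c+\varepsilon m$ and $\varepsilon w_\varepsilon\ge-\varepsilon m$. Hence $u_\varepsilon$ exists, is unique, and satisfies $f(u_\varepsilon)\le f(w_\varepsilon)$. Since $w_\varepsilon\to\bar u$ and $f$ is coercive, $u_\varepsilon$ stays bounded as $\varepsilon\downarrow 0$. Thus $t(\varepsilon):=\varepsilon\|u_\varepsilon\|\to0$.

The sets

$$
K_t=\{u\in L^2(D):\ \|(y_c-Gu)^+\|\le t\},\qquad t\ge0,
$$

satisfy the assumptions of Lemma 5.1, and $K_0$ is the feasible set of $(Q)$. Therefore $v_{t(\varepsilon)}\to\bar u$. Moreover, $(y_c-Gu_\varepsilon)^+\le\varepsilon|u_\varepsilon|$ shows that $u_\varepsilon\in K_{t(\varepsilon)}$. By (3.3),

$$
\tfrac\kappa2\|u_\varepsilon-v_{t(\varepsilon)}\|^2\le f(u_\varepsilon)-f(v_{t(\varepsilon)})\le f(w_\varepsilon)-f(v_{t(\varepsilon)})\to0 .
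$$

Hence $u_\varepsilon\to\bar u$. ∎

This proves Theorem 6.2 of [7]. Invertibility of $\varepsilon I+G$ is not needed.

**Remark 6.2.** The proof uses $m$ and $\hat u$ only to find feasible controls $w_\varepsilon\to\bar u$. If $G$ preserves non-negativity, the lower bound on $\bar u$ can be dropped by taking

$$
w_\varepsilon=\max\{\bar u,-\varepsilon^{-1/2}\}+\varepsilon^{1/2}\hat u/\tau .
$$

Indeed, $Gw_\varepsilon\ge y_c+\varepsilon^{1/2}$ and $\varepsilon w_\varepsilon\ge-\varepsilon^{1/2}$, and $w_\varepsilon\to\bar u$ by dominated convergence. For the equation of Section 2, the control $\hat u=c$ gives $G\hat u=1$. In that case, feasibility of $(Q)$ alone implies convergence.
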